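# Sparsity and approximation error in graphical models for rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative rank networks, introduced by Pérez (2026), are Bayesian networks over the ranks that items take within chosen reference sets. They represent the Mallows model on $n$ items exactly with $n(n-1)/2$ parameters, and they have linear size when their graphs have bounded in-degree. We determine what sparsity costs. For the Mallows model with fixed dispersion, the smallest Kullback–Leibler divergence attainable with $\kappa n$ parameters is $\Theta(n\log^{(r)}n)$, where $\log^{(r)}$ is the $r$-fold logarithm and $r$ is the smallest odd integer larger than $\kappa$. Hence no network of linear size has bounded error per item. Slightly larger networks suffice: the error per item can be made to vanish if and only if the number of parameters is $n\log^*n+\omega(n)$. The lower bounds hold for every factorization, and explicit networks with independent variables attain them. The iterated-logarithm law extends to a broader class that includes Plackett–Luce models with geometric weights.

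## 1 Introduction

A distribution over the rankings of $n$ items has $n!-1$ degrees of freedom, so usable ranking models need structure. Pérez (2026) proposed a general way to supply it. A *variable graph* gives each item a reference set, and a ranking is summarized by the rank of each item relative to its set. Exactly when this graph is acyclic, the relative ranks are free of mutual exclusivity constraints (MEC), meaning that all combinations of their values occur. Any Bayesian network over them is then admissible, and the result is called a *relative rank network* (RRN).

Two results of that work motivate ours. RRNs with complete variable graphs contain the repeated insertion models (Doignon et al., 2004), and therefore the Mallows (1957) model, using $n(n-1)/2$ parameters. RRNs with bounded in-degrees have only $O(n)$ parameters, but they no longer distinguish all rankings. Pérez leaves open how to weigh the information that a variable graph retains against the size of the model. In particular, it was not known how far the quadratic representation can be reduced, or whether linear size is enough to approximate it.

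Related work treats other kinds of compression. Wang et al. (2015) study lossy coding of permutations with unrestricted encoders, and show that the entropy of the Mallows model is linear in $n$. Achab et al. (2019) approximate ranking distributions through bucket orders. Severo et al. (2025) learn factorized distributions over bijective codes, such as insertion vectors. To our knowledge, no earlier result bounds the error of the best RRN of a given size.

In this work, we find the order of this error at every linear budget, and the budget at which it becomes negligible.

**Contributions.**

- We prove that the optimal error with $\kappa n$ parameters is $\Theta(n\log^{(r)}n)$, where $r$ is the smallest odd integer larger than $\kappa$ (Theorem 3.1).
- We show that $n\log^*n+O_\varepsilon(n)$ parameters approximate the Mallows model within $\varepsilon$ per item, and that the term $n\log^*n$ is optimal, including its constant (Theorem 3.2).
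- We derive the lower bounds from the variable graph alone (Proposition 5.1). Richer factorizations and shared parameters therefore cannot reduce the number of arcs required.

All proofs are in Appendices A and B.

**Notation.** The items are $V=\{1,\dots,n\}$, and $|u-v|$ is the *distance* between two items. A ranking $\sigma$ assigns distinct ranks $1,\dots,n$ to the items, and $u$ *precedes* $v$ if $\sigma(u)<\sigma(v)$. We write $\sigma^S$ for the ranking induced on $S\subseteq V$. A pair $u<v$ is an *inversion* if $v$ precedes $u$. Graphs are identified with their sets of arcs. Logarithms are natural, $H$ denotes entropy, and $\log^*x$ is the least $r\ge0$ with $\log^{(r)}x\le1$. The letters $c$ and $C$ denote positive constants that may change between lines and depend only on the constants in Definition 2.3.

## 2 Approximating ranking models

We first recall the definitions of Pérez (2026).

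**Definition 2.1 (Relative rank network).** Let $\mathcal V$ be a directed acyclic graph on $V$, and let $P_v$ be the set of parents of $v$. The *relative ranks* of $\sigma$ are
$$X_v(\sigma)=1+|\{u\in P_v:\sigma(u)<\sigma(v)\}|,\qquad v\in V.$$
The *event* of $\sigma$ is $\langle\sigma\rangle=\{\tau:\boldsymbol X(\tau)=\boldsymbol X(\sigma)\}$, where $\boldsymbol X=(X_v)_{v\in V}$. An RRN consists of $\mathcal V$ and a distribution $h$ of $\boldsymbol X$ that factorizes according to a second directed acyclic graph $\mathcal G$.

An RRN has $\sum_v|P_v|\prod_{u:(u,v)\in\mathcal G}(|P_u|+1)$ free parameters. This number is at least $|\mathcal V|$, with equality when $\mathcal G$ is empty. From now on, "parent" always refers to $\mathcal V$.

As in Pérez (2026, Section 6.1), we obtain a ranking model from an RRN by spreading the probability of each event uniformly:
$$q(\sigma)=h(\boldsymbol X(\sigma))\,/\,|\langle\sigma\rangle|.\tag{1}$$
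This is the maximum-entropy ranking model consistent with $h$, and it needs no further parameters. Some such rule must be fixed, because with arbitrary distributions inside the events even the empty graph would represent every ranking model.

**Definition 2.2 (Error and ambiguity).** For a ranking model $p$, let $\mathrm{err}_p(N)$ be the infimum of $D_{KL}(p\|q)$ over all RRNs with at most $N$ parameters. The *ambiguity* of a variable graph is
$$R(\mathcal V)=\mathbb E_{\sigma\sim p}\log|\langle\sigma\rangle|.$$
For a graph on a subset $S$ of the items, we use $\sigma^S$ in place of $\sigma$.

Both graphs in this infimum may depend on $p$. We study targets that are noisy versions of a central ranking, which we take to be the identity.

**Definition 2.3 (Regular model).** A ranking model $p$ is *regular*, with positive constants $A,a,\theta$, if:

- **(R1)** every pair $u<v$ is an inversion with probability at most $Ae^{-a(v-u)}$;
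- **(R2)** $p(\sigma')\ge e^{-\theta|u-v|}p(\sigma)$ whenever $\sigma'$ is obtained from $\sigma$ by exchanging two items $u,v$ with consecutive ranks.

In asymptotic statements these constants do not depend on $n$. Condition (R2) is a version of the finite-energy property from percolation (Newman and Schulman, 1981).

The Mallows model $p(\sigma)\propto\phi^{\mathrm{inv}(\sigma)}$, where $\phi=e^{-\theta}$ and $\mathrm{inv}$ counts inversions, is regular. Condition (R2) is immediate. Condition (R1) holds because a pair at distance $d$ is inverted with probability $\frac{d\phi^d}{1-\phi^d}-\frac{(d+1)\phi^{d+1}}{1-\phi^{d+1}}$ (Mallows, 1957).

The Plackett–Luce model with weights $\phi^v$ is also regular. Its inversion probabilities are $\phi^v/(\phi^u+\phi^v)$. An exchange multiplies or divides its probability by $(W+\phi^u)/(W+\phi^v)$, where $W$ is the total weight of the items ranked after both $u$ and $v$.

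For regular models, ambiguity determines the error up to a constant per item.

**Lemma 2.4.** *Let $p$ be regular. Every RRN with variable graph $\mathcal V$ satisfies $D_{KL}(p\|q)\ge R(\mathcal V)-Cn$. The RRN in which $h$ is the product of the marginals of $\boldsymbol X$ under $p$ satisfies $D_{KL}(p\|q)\le R(\mathcal V)+Cn$.*

## 3 Size and error of relative rank networks

The first theorem covers all networks of linear size.

**Theorem 3.1 (Linear size).** *Fix $\kappa\ge0$, and let $r$ be the smallest odd integer larger than $\kappa$. For regular $p$ and all sufficiently large $n$,*
$$c\,(r-\kappa)\,n\log^{(r)}n\;\le\;\mathrm{err}_p(\kappa n)\;\le\;n\log^{(r)}n+O(n).$$
*If $\kappa$ is an even integer, error $O(n\log^{(r)}n)$ is also attained with $|P_v|\le\kappa$ for all $v$. Both upper bounds use an empty factorization graph.*

The order of the error therefore changes exactly at the odd integers.

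| Parameters per item | $[0,1)$ | $[1,3)$ | $[3,5)$ | $[5,7)$ |
|---|---|---|---|---|
| Order of the error per item | $\log n$ | $\log\log\log n$ | $\log^{(5)}n$ | $\log^{(7)}n$ |

A regular model has entropy $O(n)$. Thus the expected log-loss of any linear-size RRN exceeds that of $p$ by an unbounded factor. The second theorem locates the size at which this stops.

**Theorem 3.2 (Threshold).** *Let $N=(\log^*n+t_n)\,n\ge0$ for a real sequence $(t_n)$.*

*i) For regular $p$, $\mathrm{err}_p(N)=O(n)$ if and only if $(t_n)$ is bounded below.*

*ii) For the Mallows model, $\mathrm{err}_p(N)=o(n)$ if and only if $t_n\to+\infty$.*

*In both cases an empty factorization graph suffices.*

## 4 Sparse variable graphs

Consider an interval of $M$ items. An item that overtakes everything it is compared with can lie anywhere beyond those items, which costs up to $\log M$ in ambiguity. If we compare it with one item on each side at distance at least $b$, this happens with probability $O(e^{-ab})$. A distance of order $\log\log M$ therefore removes this cost, and leaves the same problem on much shorter intervals.

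**Definition 4.1 (Hubs and cores).** Number the items of an interval $I$ as $1,\dots,M$, and let $b$ be an integer with $2\le b\le M^{1/4}$. The *hubs* are the multiples of $b^2$. The *core* between consecutive hubs $g<g'$ is $\{g+b,\dots,g'-b\}$.

Each core has $(b-1)^2$ items, and at most $2M/b+2b^2\le4M/b$ items lie outside the cores. Put $B=2/a$.

**Lemma 4.2 (Reduction to cores).** *Let $p$ be regular and suppose that $b\ge B\log\log M$. Given an acyclic graph $\mathcal V_S$ on each core $S$, we can add at most two parents to each item of $I$ and obtain an acyclic graph $\mathcal V_I$ with*
$$R(\mathcal V_I)\le\sum_S R(\mathcal V_S)+CM\,\frac{\log b}{b}.$$

Recursion between evenly spaced separators is familiar from range-query structures (Yao, 1982; Alon and Schieber, 1987) and skip lists (Pugh, 1990). The additional difficulty here is that $X_v$ records how many parents precede $v$, but not which ones.

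At the last step of the recursion, one arc per item can do the work of two.

**Lemma 4.3 (Last step).** *Let $p$ be regular and $M$ sufficiently large. Every interval of $M$ items carries an acyclic graph with at most $M$ arcs and ambiguity at most $M\log^{(3)}M+CM$.*

## 5 Limits of acyclic variable graphs

Informally, small ambiguity requires almost every item to have a neighbour on each side at every scale, where successive scales are two exponentials apart. An arc has two ends, so one might hope that one arc per item and scale is enough. Lemma 4.3 achieves this at the finest scale, but the saving cannot be repeated.

To see why, take $\mathcal V=\{(1,3),(2,3)\}$. The orderings $[1,3,2]$ and $[2,3,1]$ have the same relative ranks. In the first, item 3 has overtaken its close parent. In the second, its distant parent has dropped to the end. More generally, because acyclic graphs break MEC, a local rearrangement around a child with a close parent can hide a long move by a distant parent.

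To state the resulting bound, define the *$D$-blocks* of $\sigma$ as the sets of items with ranks $1,\dots,D$, then $D+1,\dots,2D$, and so on. The last block may be shorter. Let $\mu_D$ be the expected number of arcs with both ends in one $D$-block.

**Proposition 5.1 (Arcs and ambiguity).** *Let $p$ be regular. There is $D_0$, depending only on $A,a,\theta$, with the following property. If $D\ge D_0$ and $j\ge0$ are integers with $D^6\le\log^{(2j)}n$, then every acyclic variable graph satisfies*
$$|\mathcal V|\;\ge\;2jn+\max\{n,\mu_D\}-C\,\frac{n+R(\mathcal V)}{\log D}.$$

The last term does not grow with the number $j$ of scales. This is what determines the threshold in Theorem 3.2 up to $O(n)$.

## 6 Conclusions

For the Mallows model, the quadratic representation of Pérez (2026) can be reduced to $n\log^*n+O_\varepsilon(n)$ parameters at error $\varepsilon$ per item, and no further. Below this size, every two additional parameters per item apply two more logarithms to the error per item. The order of the error is decided by the variable graph, and a nonempty factorization graph does not improve it.

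The results are asymptotic, with unoptimized constants, and they concern the ranking model (1). We have not determined the leading constant in Theorem 3.1. For odd $\kappa$, we have also not determined the optimal error when every reference set, rather than the average one, has size at most $\kappa$.

## References

- M. Achab, A. Korba, and S. Clémençon. Dimensionality reduction and (bucket) ranking: a mass transportation approach. *ALT*, 2019.
- N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
- J.-P. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: missing link between two subset choice models. *Psychometrika*, 69, 2004.
- C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.
- C. M. Newman and L. S. Schulman. Infinite clusters in percolation models. *Journal of Statistical Physics*, 26, 1981.
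- A. Pérez. Conditional independence and graphical models for rankings. arXiv:2611.04586, 2026.
- W. Pugh. Skip lists: a probabilistic alternative to balanced trees. *Communications of the ACM*, 33, 1990.
- D. Severo, B. Karrer, and N. Nolte. Learning distributions over permutations and rankings with factorized representations. arXiv:2505.24664, 2025.
- D. Wang, A. Mazumdar, and G. W. Wornell. Compression in the space of permutations. *IEEE Transactions on Information Theory*, 61, 2015.
- A. C. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

## A Rankings that share an event

In this appendix, $p$ is regular, $\mathcal V$ is acyclic, and $R=R(\mathcal V)$. We write $\mathcal V[K]$ for the subgraph induced on $K\subseteq V$. We use two facts.

**(F1)** Suppose that the items of $K$ have consecutive ranks and are reordered among those ranks. Then $X_v$ is unchanged for $v\notin K$. For $v\in K$, it changes by the same amount as the relative rank of $v$ in $\mathcal V[K]$.

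**(F2)** Every vector of relative ranks for $\mathcal V[K]$ is attained by an ordering of $K$, even if we prescribe the order of the items that have no parent in $K$.

For (F2), start with the parentless items and insert the others in a topological order, each at a position with the required number of parents before it. Later insertions do not change earlier relative ranks. This is the argument behind Theorem 2.5 of Pérez (2026).

**Lemma A.1 (Items without close parents).** *Let $2\le D\le n$, and let $s$ be the number of items with no parent in their own $D$-block. Then $\mathbb Es\le(2R+4n)/\log D$.*

*Proof.* Let $s_K$ be the number of such items in block $K$. By (F1) and (F2), $|\langle\sigma\rangle|\ge\prod_Ks_K!$. The inequality $e^y\ge y^t/t!$, with $y=\sqrt D$, gives $\log s_K!\ge\frac12s_K\log D-\sqrt D$. There are at most $2n/D$ blocks, so $\log|\langle\sigma\rangle|\ge\frac12s\log D-2n$. Take expectations. ∎

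Now let $D'$ be a multiple of $D$. Call the $D$-blocks *small* and the $D'$-blocks *large*. An arc is *long* if its ends lie in the same large block but in different small blocks. An item is *fresh* if it is the head of a long arc and has no parent in its small block.

**Lemma A.2 (One scale).** *Let $D$ be sufficiently large in terms of $A,a,\theta$, and let $\exp(\exp(D^5))\le D'\le n$. Then the number $m$ of long arcs and the number $f$ of fresh items satisfy*
$$\mathbb E[m+2f]\ge2n-\frac{17n+2R}{D}.$$

*Proof.* Let $\Pi$ be the ordered partition of $V$ into small blocks. Call a small block *wide* if two of its items are at distance more than $3D$, and let $w$ be the number of items in wide blocks. A wide block contains an item with $|\sigma(v)-v|>D$, and such an item is inverted with an item at distance more than $D$. By (R1),
$$\mathbb Ew\le CnDe^{-aD}\le n/D.\tag{2}$$
Call a small block *exceptional* if it is wide or if more than $D^2$ long arcs have their heads in it. The number $z$ of items in exceptional blocks satisfies $z\le w+m/D$.

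Each item $v$ has two *sides*. The arcs at its right side are the long arcs, in either direction, between $v$ and later small blocks. The arcs at its left side are defined in the same way with earlier blocks. A side of $v$ is *open* if:

1. the small block of $v$ is not exceptional, and at least $\sqrt{D'}$ small blocks of its large block lie on that side of it;
2. there are at most $D$ arcs at the side;
3. every arc at the side is directed out of $v$, and its head is not fresh and lies in a non-exceptional block.

All of these notions are determined by $\Pi$. Let $Y$ be the number of open sides.

*i) Few arcs imply many open sides.* There are at most $2n/D'$ large blocks. So the number of sides violating condition 1 is at most
$$2z+(2n/D')\cdot2D\lceil\sqrt{D'}\rceil\le2z+n/D.$$
At most $2m/D$ sides violate condition 2.

For each side violating condition 3, select one arc that causes the violation. An arc is selected at most once from each end. If it is selected from both ends, its head is fresh or lies in an exceptional block. Each item selects at most two arcs, so at most $2(f+z)$ arcs are selected twice. Hence at most $m+2f+2z$ sides violate condition 3. Altogether,
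$$2n\le Y+m+2f+4w+\frac{6m+n}{D}.$$
It follows that
$$m+2f\ge2n-Y-4w-13n/D,\tag{3}$$
since (3) is trivial when $m>2n$.

*ii) Selecting separate sides.* Let $Y_+$ be the number of open right sides. The *support* of an open right side of $v$ consists of the small block of $v$ and the small blocks containing the heads of the arcs at that side. It has at most $D+1$ blocks, none of them exceptional. Each block lies in at most $D+D^2$ supports, and $(D+1)(D+D^2)\le4D^3$. A greedy choice, depending only on $\Pi$, therefore gives a set $U$ of at least $Y_+/(4D^3)$ items whose right sides are open and have disjoint supports.

Call $v\in U$ *ready* if it is last in its small block and, in each other block of its support, every item precedes all its parents in that block. By acyclicity, some choice of orders for the blocks of the support makes $v$ ready.

Condition on $\Pi$ and on the orders of the blocks outside the support. There are at most $(D!)^{D+1}$ remaining possibilities. Any two are connected by at most $(D+1)D^2$ exchanges of consecutively ranked items at distance at most $3D$. By (R2), $v$ is ready with conditional probability at least $e^{-CD^4}$. Thus the set $T$ of ready items satisfies
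$$\mathbb E|T|\ge\frac{e^{-CD^4}}{4D^3}\,\mathbb EY_+.\tag{4}$$

*iii) Moving the ready items.* For each $v\in T$, choose any later small block $K_v$ in its large block. Form a ranking $\tau$ as follows.

- Move each $v\in T$ to just after $K_v$. Items moved to the same place are put in increasing order.
- For each block $K$ in the support of $v$ that $v$ has now passed, let $W$ be the set of children of $v$ in $K$. Reorder $K$ so that the relative rank in $\mathcal V[K]$ is $2$ on $W$ and $1$ elsewhere.

The items of $W$ are heads of long arcs and are not fresh, so each has a parent in $K$. The reordering therefore exists by (F2). Since the supports are disjoint, no block is reordered twice, and no reordered block contains an item of $T$.

We claim that $\boldsymbol X(\tau)=\boldsymbol X(\sigma)$. Every item stays in its large block. Two items of $T$ in one large block are not joined by an arc, since otherwise the block of the later one would lie in both supports. Also, each $v\in T$ was last in its small block. Hence the only arcs reversed by moving $v$ are arcs at its right side, and these are directed out of $v$. Moving $v$ therefore lowers $X_u$ by one for each child $u$ that it passes, and changes no other relative rank.

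In the block of such a child, all relative ranks in $\mathcal V[K]$ were equal to $1$, because $v$ is ready. The reordering thus raises $X_u$ by one for exactly these children. This proves the claim.

Every block that can be chosen contains an item outside $T$, so the choices $K_v$ can be read off from $\tau$. By condition 1, $|\langle\sigma\rangle|\ge(\sqrt{D'})^{|T|}$. With (4) and $\log D'\ge e^{D^5}$, we obtain for large $D$
$$R\ge\frac{e^{D^5-CD^4}}{8D^3}\,\mathbb EY_+\ge D\,\mathbb EY_+.$$

Reversing all ranks replaces $X_v$ by $|P_v|+2-X_v$, so the mirror image of this argument applies to left sides. Hence $\mathbb EY\le2R/D$. Substituting this bound and (2) into (3) completes the proof. ∎

## B Proofs of theoretical results

### B.1 Proof of Lemma 2.4

By (1),
$$D_{KL}(p\|q)=R(\mathcal V)+\mathbb E[-\log h(\boldsymbol X)]-H(p).\tag{5}$$
A random variable on the nonnegative integers with mean $x$ has entropy at most $\gamma(x)=(1+x)\log(1+x)-x\log x$. The function $\gamma$ is increasing and concave, and it tends to $0$ at $0$.

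Let $L_v$ be the number of items $u<v$ that are inverted with $v$. Let $Z_v$ be the number of items inverted with $v$ that are either smaller non-parents or larger parents of $v$. Then
$$X_v(\sigma)=X_v(\mathrm{id})-L_v+Z_v,\qquad\text{so}\qquad H(X_v)\le H(L_v)+H(Z_v).\tag{6}$$
By (R1), $L_v$ and $Z_v$ have bounded means, and hence bounded entropies.

The vector $(L_v)$ determines $\sigma$, so $H(p)\le Cn$. The middle term of (5) is nonnegative, which gives the lower bound. For the product of the marginals, that term equals $\sum_vH(X_v)\le Cn$, which gives the upper bound. ∎

### B.2 Proof of Lemma 4.2 (Reduction to cores)

We write $\sigma$ for $\sigma^I$.

*i) The graph.* Arrange the hubs in a binary search tree by splitting repeatedly at a median. The subtree of a hub $g$ is a run of consecutive hubs, say $\ell$ of them. The parents of $g$ are the hub just before and the hub just after this run, when they exist. They are tree ancestors of $g$, at distance at least $\ell b^2/2$ from it.

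Each item of a core keeps its parents in $\mathcal V_S$ and receives the two hubs around the core. A *margin item* is a non-hub at distance less than $b$ from a hub $g$ other than the first and the last. Its parents are $g-b^2$ and $g+b^2$. The remaining items, at most $4b^2$ of them, have no parents. The graph is acyclic.

*ii) Good items.* A hub is *good* if neither it nor any of its tree ancestors is inverted with one of its own parents. Subtree sizes along a path to the root are distinct. By (R1), a hub therefore fails to be good with probability at most $\sum_{\ell\ge1}2Ae^{-a\ell b^2/2}\le Ce^{-ab}$.

A core is good if its two hubs are good and all its items lie between them in $\sigma$. In that case its items are also called good. A margin item is good if its two parents are good and it lies between them. All other items are *bad*. By (R1), the expected number of bad items is at most $4b^2+CMb^2e^{-ab}$.

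*iii) Rankings in the event.* Let $\tau\in\langle\sigma\rangle$. The good hubs appear in increasing order in $\tau$. To see this, add them by increasing depth in the tree. When $g$ is added, its parents are its immediate neighbours among the hubs added so far. The equality $X_g(\tau)=X_g(\sigma)=X_g(\mathrm{id})$ then places $g$ correctly. A good margin item has relative rank $2$, so it also lies between its parents in $\tau$.

Next, take the items $v$ of a good core $S$ in a topological order. Suppose that the earlier ones lie between the two hubs in $\tau$. Then the hubs are the first and the last element of $P_v$ in $\tau$. Since $1<X_v(\tau)<|P_v|+1$, the item $v$ also lies between them. Thus exactly one hub parent precedes each item of $S$, in both $\sigma$ and $\tau$. It follows that $\tau^S$ belongs to the event of $\sigma^S$ under $\mathcal V_S$.

*iv) Counting.* The order of the good hubs and good cores in $\tau$ is determined by the rankings $\tau^S$. We then insert the good margin items, at most $2M/b$ of them, one at a time.

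Every good non-hub lies in $\tau$ between good hubs at distance at most $2b^2$ from it. Hence, if the hubs $g\pm b^2$ are good, every good item ranked between them is at distance less than $3b^2$ from $g$. Each insertion therefore has at most $6b^2$ possible positions. Finally, each bad item has at most $M$ possible positions. Taking logarithms and expectations gives
$$R(\mathcal V_I)\le\sum_SR(\mathcal V_S)+\frac{2M}{b}\log(6b^2)+\bigl(4b^2+CMb^2e^{-ab}\bigr)\log M.$$
Since $b\le M^{1/4}$ and $\log M\le e^{ab/2}$, the last term is at most $CM/b$. ∎

### B.3 Proof of Lemma 4.3 (Last step)

Use hubs and cores with $b=\lceil(\log M)^2\rceil$, and put $t=\lceil(5/a)\log\log M\rceil$. Split each core into its $t$ residue classes modulo $t$. For each class, add a directed path from the smaller hub, through the class in increasing order, to the larger hub. Also add an arc from each hub to the next.

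All arcs point to larger items, so the graph is acyclic. Each core accounts for $(b-1)^2+t+1\le b^2$ arcs, so there are at most $M$ arcs.

By (R1), with probability at least $1-1/M$ no two items of the interval at distance at least $b$ are inverted. The complementary event contributes at most $\log M$ to the ambiguity. We may therefore suppose that no arc incident to a hub joins an inverted pair.

Call a class *good* if it appears in increasing order in $\sigma$. Every hub and every item of a good class follows all its parents in $\sigma$, and hence in every $\tau\in\langle\sigma\rangle$. So in $\tau$ the hubs are increasing, and each good class is increasing and lies between its two hubs. Only the interleaving of the good classes within each core is undetermined, which leaves at most $t^M$ possibilities.

A class fails to be good with probability at most $b^2Ae^{-at}\le C/\log M$, and at most $4M/b$ items lie outside the cores. The expected number of items not yet placed is therefore at most $CM/\log M$. Each has at most $M$ possible positions. The ambiguity is at most $M\log t+CM\le M\log^{(3)}M+CM$. ∎

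### B.4 Proof of Proposition 5.1 (Arcs and ambiguity)

Put $D_1=D$ and $D_{i+1}=D_i\lceil\exp(\exp(D_i^5))\rceil$. Then $D_{i+1}^6\le\exp(\exp(D_i^6))$, so the hypothesis gives $D_{j+1}\le n$. For $1\le i\le j$, let $m_i$ and $f_i$ count the long arcs and the fresh items for the pair $(D_i,D_{i+1})$. Let $s$ count the items with no parent in their $D$-block.

The block partitions are nested. So an arc is long for at most one $i$, and for none if it lies inside a $D$-block. Likewise, an item is fresh for at most one $i$, and only if it is counted by $s$. Thus $\sum_if_i\le s$. By Lemma A.2 and $\sum_i1/D_i\le2/D$,
$$|\mathcal V|\ge\mu_D+\sum_{i=1}^j\mathbb Em_i\ge\mu_D+2jn-2\,\mathbb Es-\frac{34n+4R(\mathcal V)}{D}.$$
Every item not counted by $s$ is the head of an arc inside its $D$-block. Hence $\mu_D\ge n-\mathbb Es$, and so $\mu_D\ge\max\{n,\mu_D\}-\mathbb Es$. Lemma A.1 completes the proof. ∎

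### B.5 Proof of Theorem 3.1 (Linear size)

Write $r=2j+1$.

*i) Lower bound.* An RRN with at most $\kappa n$ parameters has $|\mathcal V|\le\kappa n$. Apply Proposition 5.1 with $D=\lfloor(\log^{(2j)}n)^{1/6}\rfloor$. For large $n$ we have $D\ge D_0$ and $\log D\ge\frac17\log^{(r)}n$. Therefore
$$n+R(\mathcal V)\ge c\,(r-\kappa)\,n\log^{(r)}n.$$
Lemma 2.4 gives the lower bound for large $n$.

*ii) Upper bound.* By Lemma 2.4, it suffices to bound the ambiguity of a graph with at most $\kappa n$ arcs. For $j=0$, the empty graph has ambiguity $\log n!\le n\log n$.

For $j\ge1$, apply Lemma 4.2 to $V$, then to its cores, and so on, using $b=\lceil B\log\log M\rceil$ on intervals of size $M$. Let $M_i$ be the core size after $i$ rounds, with $M_0=n$. For fixed $i$, $M_i$ tends to infinity with $n$, so the hypotheses of the lemma hold for large $n$. From $M_{i+1}\le(B\log\log M_i)^2$ we obtain $\log M_i=O(\log^{(2i+1)}n)$. Each round adds at most $2n$ arcs and $O(n)$ ambiguity.

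Stop after $j-1$ rounds, and use Lemma 4.3 on the resulting intervals. The graph has at most $(2j-1)n\le\kappa n$ arcs. Its ambiguity is at most
$$n\log^{(3)}M_{j-1}+O(n)\le n\log^{(r)}n+O(n).$$

If $\kappa=2j$, we may instead perform $j$ rounds and use empty graphs on the last cores. Every item then has at most $\kappa$ parents, and the ambiguity is at most $n\log M_j+O(n)=O(n\log^{(r)}n)$. ∎

### B.6 Proof of Theorem 3.2 (Threshold)

*i) The construction.* Fix a large integer $b$. Define $b_1=b$ and $b_{i+1}=\lfloor\exp(\tfrac14e^{b_i/B})\rfloor$. For large $b$,
$$b_{i+1}\ge2b_i,\qquad\sqrt{b_{i+1}}\ge\exp(\exp(\sqrt{b_i})),$$
and $B\log\log M\le b_i\le M^{1/4}$ holds for $M=(b_{i+1}-1)^2$.

Let $J$ be the least index with $b_J\ge B\log\log n$. For large $n$, minimality gives $b_J\le n^{1/4}$. We can therefore apply Lemma 4.2 to $V$ with $b_J$, to its cores with $b_{J-1}$, and so on down to $b_1$. The *innermost cores* have $(b-1)^2$ items each, and at most $\sum_i4n/b_i\le8n/b$ items lie outside them.

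The growth of the $b_i$ gives $\log^{(2J-2)}n\ge\sqrt b$. So the number of parents added to each item is at most
$$2J\le\log^*n+2-\log^*\sqrt b.\tag{7}$$
The ambiguity added over all rounds is at most
$$Cn\sum_i\frac{\log b_i}{b_i}\le Cn\,\frac{\log b}{b}.\tag{8}$$

*ii) Sufficiency for bounded error.* Use empty graphs on the innermost cores. If $(t_n)$ is bounded below, then by (7) a sufficiently large constant $b$ gives at most $N$ arcs. The ambiguity is at most $2n\log b+Cn$, and Lemma 2.4 gives $\mathrm{err}_p(N)=O(n)$.

*iii) Sufficiency for vanishing error.* On each innermost core, use all arcs from smaller to larger items. Successive insertion recovers the ranking of the core from these relative ranks, so this graph has ambiguity $0$. The whole graph has at most $(\log^*n+2+b^2)n$ arcs, and its ambiguity is bounded by (8).

Under the Mallows model, the variables $L_v$ of Section B.1 are independent (Doignon et al., 2004), so $H(p)=\sum_vH(L_v)$. Let $h$ be the product of the marginals of $\boldsymbol X$. By (5), (6) and the concavity of $\gamma$,
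$$D_{KL}(p\|q)\le R(\mathcal V)+n\,\gamma\Bigl(\frac1n\sum_v\mathbb EZ_v\Bigr).$$
An inversion inside an innermost core contributes to no $Z_v$, and any other inversion contributes to at most two. At most $8n/b+dn/(b-1)^2$ pairs at distance $d$ are not inside an innermost core. By (R1), $\sum_v\mathbb EZ_v\le Cn/b$. Hence
$$\frac1nD_{KL}(p\|q)\le C\,\frac{\log b}{b}+\gamma(C/b).$$
If $t_n\to+\infty$, this network has at most $N$ parameters for each fixed $b$ and all large $n$. Letting $b\to\infty$ gives $\mathrm{err}_p(N)=o(n)$.

*iv) Necessity for bounded error.* Suppose that RRNs with at most $N$ parameters have $D_{KL}(p\|q)\le\lambda n$ for a constant $\lambda$. By Lemma 2.4, $R(\mathcal V)\le(\lambda+C)n$. Fix $D\ge D_0$, and let $j$ be maximal with $\log^{(2j)}n\ge D^6$. Then $\log^*n\le2j+2+\log^*(D^6)$. For large $n$, Proposition 5.1 gives
$$t_n\ge\frac{\mu_D}{n}-\log^*(D^6)-C(1+\lambda).\tag{9}$$
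In particular, $(t_n)$ is bounded below.

*v) Necessity for vanishing error.* Let $p$ be the Mallows model, and suppose that $D_{KL}(p\|q)=o(n)$. Call a $2$-block *free* if it consists of two items not joined by an arc. Condition on the ordered partition into $2$-blocks.

Exchanging the items of a free block preserves $\boldsymbol X$. So under $q$ the orders of the free blocks are independent and uniform. Under $p$ they are independent, and each is increasing with probability $1/(1+\phi)\ne1/2$. By the chain rule and data processing, $D_{KL}(p\|q)$ is at least $c$ times the expected number of free blocks under $p$. This expected number is therefore $o(n)$.

Fix an even $D\ge D_0$, and condition instead on the partition into $D$-blocks. If a block contains two items not joined by an arc, then with probability at least $\phi^{D^2}/D!$ they take its first two ranks and form a free $2$-block. Hence the expected number of $D$-blocks that are not cliques is $o(n)$, and $\mu_D\ge(D-1)n/2-o(n)$. By (9) with $\lambda=1$,
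$$\liminf_{n\to\infty}t_n\ge\frac{D-1}{2}-\log^*(D^6)-C.$$
Since $D$ can be arbitrarily large, $t_n\to+\infty$. ∎
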